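# Short Proofs of the Tight Bounds for Online TSP on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online traveling salesperson problem (TSP) on the line, a server of unit speed must visit requests that are revealed over time. Bjelde et al. determined the best competitive ratio of a deterministic algorithm for both variants of this problem. For the closed variant, in which the server must finish at the origin, they matched the known lower bound of $(9+\sqrt{17})/8\approx1.64$. For the open variant, they proved matching upper and lower bounds of $2.0346\ldots$, a root of a quartic polynomial.

We give short, self-contained proofs of their three bounds, with the same constants. Our upper bounds use simplified algorithms, each of which makes a single test to choose between two tours. Our lower bound reduces to a recursion in one variable.

## 1 Introduction

An instance of online TSP on the line is a sequence of points on the real line, each revealed at its own release time. A server starts at the origin, moves with at most unit speed, and has to visit every point once it is released. The goal is to finish as early as possible. The problem is called *closed* if the server must end at the origin and *open* otherwise.

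Bjelde, Disser, Hackfeld, Hansknecht, Lipmann, Meißner, Schewior, Schlöter, and Stougie [4] settled the deterministic competitive ratio of both variants. Their proofs are long. The upper bounds trace the server back through several earlier requests, with a case distinction at each step. The lower bound uses a delay function and a fixed-point argument to deal with algorithms that hesitate. We show that these complications can be avoided.

### 1.1 Our results

We reprove the three bounds that form the main result of [4] (cf. Table 1). All of them concern deterministic algorithms, and our proofs use no earlier results. We do not treat the Dial-A-Ride and offline results of [4].

**Upper bound for closed online TSP.** We give a $(9+\sqrt{17})/8$-competitive algorithm (Theorem 3). This is optimal, since Ausiello et al. [1] showed that no deterministic algorithm for the closed problem on the line has a smaller ratio. From [4] we take the idea of waiting and then serving the farther side first, and the time after which a pending request can no longer cause harm. Unlike the algorithm of [4], ours does not estimate the order used by the optimum. Its hardest case is settled by cutting one excursion out of an optimal tour and applying induction.

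**Lower bound for open online TSP.** We show that no algorithm has a ratio below $2.0346\ldots$ (Theorem 4). The alternating adversary, the line that triggers its requests, and the critical service time all come from [4]. We replace the delay function by one repeated move, and we need only one of the two trigger lines.

**Upper bound for open online TSP.** We give an algorithm that attains this ratio (Theorem 7). It uses two ingredients of [4]: a bound on the server's distance from the origin, and a deadline that protects against repeated requests (Inequality (5) there). With a new rule for retreating towards the origin, the deadline can *always* be met by one of the two service orders. This removes the "enforced" tours, which are the main difficulty in [4].

Table 1: Comparison of the proofs. Numbers and counts refer to the conference version of [4] with its appendices.

| Bound | Proof in [4] | Proof here |
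|---|---|---|
| closed, upper | Th. 3: fifteen lemmas, three corollaries | Th. 3: two lemmas and an induction |
| open, lower | Th. 4: four lemmas, delay function, coupled recursions | Th. 4: one lemma, one recursion |
| open, upper | Th. 10: six kinds of tours, two nested analyses of earlier calls | Th. 7: one kind of tour, two invariants |

### 1.2 Further related work

Ausiello et al. [1] gave algorithms for the line with ratios $1.75$ (closed) and $2.33$ (open), and a lower bound of $2$ for the open variant. Bjelde et al. credit Lipmann's thesis [7] with inspiring some of their ideas. Birx, Disser, and Schewior [3] adapted the lower bound of [4] to Dial-A-Ride, and observed that the proof of its second stage works under a slightly weaker hypothesis. We are not aware of an earlier simplification of any of the three bounds.

On the half-line, Blom et al. [5] showed that the best ratio for the closed variant is $1.5$. For the open variant, Baligács, Disser, and Thelen [2] gave a $1.75$-competitive algorithm. Like ours, it combines deadlines with a bound on the distance from the origin. Chen et al. [6] studied randomized algorithms for the closed problem on the line.

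## 2 Problem definition and notation

We write $\sigma=(a;r)$ for a request at position $a$ with release time $r$, and $p_t$ for the position of the server at time $t$, where $p_0=0$. The request is served at the first time $t\ge r$ with $p_t=a$. We assume $r\ge|a|$: an algorithm may ignore the request until time $|a|$, and the optimum cannot reach it earlier. Simultaneous requests are presented one at a time.

Let $\mathrm{OPT}$ be the optimal offline completion time. An algorithm is *$\rho$-competitive* if it finishes by time $\rho\cdot\mathrm{OPT}$ on every finite instance. Let $W$ be the length of the smallest interval containing the origin and all requests. Our algorithms never leave this interval. Clearly, $\mathrm{OPT}$ is at least $W$ and at least every release time, and $\mathrm{OPT}\ge2W$ in the closed variant.

We describe the server by the quantities
$$u_t:=t+p_t,\qquad v_t:=t-p_t,\qquad m_t:=\min\{u_t,v_t\}=t-|p_t|.$$

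**Observation 1.** Along any tour, $u_t$, $v_t$ and $m_t$ are non-decreasing. Moreover, $v_t$ is constant while the server moves right at unit speed.

As in [4], $\mathrm{move}(a)$ takes the server to $a$ at unit speed, and $\oplus$ denotes concatenation. The operation $\mathrm{retreat}(s)$ moves the server towards the origin at unit speed, waiting there if necessary, until $m_t\ge s$.

**Observation 2.** If started at time $t$, the tour $\mathrm{retreat}(s)\oplus\mathrm{move}(a)$ ends at time $\max\{t+|p_t-a|,\ s+|a|\}$.

Indeed, both terms are lower bounds. The first is attained if the server travels straight to $a$. Otherwise the retreat ends with $m=s$ at a point between $0$ and $a$, and the second is attained.

Consider the smallest interval containing the server, the unserved requests and, in the closed variant, the origin. A request released outside this interval becomes the *left* or *right extreme*, according to its side. It keeps this status until it is served or a new extreme appears on the same side.

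Our algorithms react only to new extremes. They then compute a *plan* that visits the current extremes and, in the closed variant, ends at the origin. The server follows the plan and then stays put, until the next extreme appears. A point can leave the above interval only when the server visits it, so all other requests are served along the way. Deleting them changes no plan and does not increase $\mathrm{OPT}$. For the upper bounds we therefore **assume that every request is an extreme when it is released**, and we show that the last plan ends by time $\rho\cdot\mathrm{OPT}$.

Every statement below also holds with left and right exchanged. Complete proofs are in Appendices A–C.

## 3 Algorithm for closed online TSP

In this section, $\rho=(9+\sqrt{17})/8$ and $\alpha:=2\rho-2$. We use that
$$5/4<\alpha<2\qquad\text{and}\qquad(\alpha-1)(2\alpha+2)=\alpha. \tag{1}$$

Suppose that the server is at the origin at time $t$, a request at $-L$ is pending, and a request at $R>0$ appears. The server can finish at time $t+2L+2R$, while $\mathrm{OPT}\ge\max\{t+R,\,2L+2R\}$. By (1), this is good enough for every $R$ once $t\ge(2\alpha+2)L$.

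Now let $D$ be the total distance of the two extremes from the origin. Leaving the origin at time $\alpha D$ is affordable, since $\alpha D+2D=2\rho D$. If the server then visits the farther extreme first, it returns late enough for the nearer one to be harmless. Algorithm 1 follows this strategy, unless the server is on the nearer side and it is already late.

> **Algorithm 1** (closed variant; called when a new extreme appears at time $t$)
>
> 1. Let $A$ be the position of the extreme farther from the origin, breaking ties arbitrarily. Let $a$ be the position of the other extreme, or $0$ if there is none. Set $D:=|A|+|a|$.
> 2. Set $\tau:=\alpha D$ if the new extreme is at $A$, and $\tau:=(2\alpha+2)|A|$ otherwise.
> 3. **(Near)** If $p_t\cdot a>0$ and $t+|p_t|\ge\tau$, return $\mathrm{move}(a)\oplus\mathrm{move}(A)\oplus\mathrm{move}(0)$.
> 4. **(Far)** Otherwise, return $\mathrm{retreat}(\alpha D)\oplus\mathrm{move}(A)\oplus\mathrm{move}(a)\oplus\mathrm{move}(0)$.

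We write the end time of a plan as $\delta+2D$ and call $\delta$ its *offset*. A plan is *left-first* or *right-first* according to the extreme it visits first. By Observation 2, a left-first plan has $\delta=u_t$ in case (Near) and $\delta=\max\{u_t,\alpha D\}$ in case (Far). In both cases it reaches the left extreme with $u=\delta$. For right-first plans, the same holds with $v$ in place of $u$.

**Lemma 1.** *Consider the plan computed for a new right extreme $(R;t)$. Let the left extreme be at $-L$, with $L=0$ if there is none. Then:*

*(i) $\delta\le\max\{\alpha D,\ t+W-R\}$.*

*(ii) If $L>0$, then $\delta\le\max\{\alpha D,u_t\}$.*

*(iii) If $L>0$, and $R>L$ or $u_t\ge(2\alpha+2)L$, then $\delta\le\max\{\alpha D,m_t\}$.*

The delicate case is a (Near) plan that returns to the origin early, after which the server is called to the same side again. We handle it with the following property of the optimum.

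**Lemma 2.** *Suppose that the right extreme is at $X$ when a left extreme $\sigma=(-L;s)$ is released. Let $\mathrm{OPT}_0$ be the optimum for the prefix of the instance ending with $\sigma$. If an optimal tour for the whole instance serves $\sigma$ before some request at $R>0$, then*
$$\mathrm{OPT}\ge s+L+2X\qquad\text{or}\qquad\mathrm{OPT}\ge\mathrm{OPT}_0+2R.$$

An induction on the number of requests now gives the result of this section.

**Theorem 3.** *Algorithm 1 is $(9+\sqrt{17})/8$-competitive for closed online TSP on the line.*

## 4 Lower bound for open online TSP

In this section and the next, $\rho\approx2.0346$ is the second-largest root of
$$P(x)=9x^4-18x^3-78x^2+210x-107.$$

**Theorem 4.** *No deterministic algorithm for open online TSP on the line has a competitive ratio smaller than $\rho$.*

The lower and upper bounds share three parameters. For $0<\varepsilon<0.04$, let
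$$\gamma:=\frac{1+3\varepsilon}{1-3\varepsilon},\qquad\theta:=1-\varepsilon-2\varepsilon\gamma,\qquad\kappa:=\frac{\gamma}{\gamma+\theta}.$$

**Fact 1.** *We have $2<\rho<2.04$ and*
$$(1-\varepsilon)\gamma+\theta=2+2\varepsilon. \tag{2}$$
*The number*
$$\Delta:=\kappa+2-\varepsilon-(2+2\varepsilon)\gamma \tag{3}$$
*is positive for $\varepsilon<\rho-2$ and zero for $\varepsilon=\rho-2$.*

Suppose that an algorithm ALG has a ratio below $\rho$. Fix $\varepsilon\in(0,\rho-2)$ such that, on every instance with $\mathrm{OPT}>0$,
$$\text{ALG finishes strictly before time }(2+\varepsilon)\,\mathrm{OPT}. \tag{4}$$

**Definition 5.** For $L,R>0$, an *$(L,R)$-instance* consists of $(-L;L)$, $(R;R)$, and possibly further requests $(a;|a|)$ with $-L\le a\le R$.

The tour $\mathrm{move}(-L)\oplus\mathrm{move}(R)$ serves such an instance by time $2L+R$. The next lemma says that ALG must reach one of the two outer requests early.

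**Lemma 6.** *Consider an $(L,R)$-instance with $L\le3R$. If ALG serves $(R;R)$ before $(-L;L)$, then it does so strictly before time $(2+2\varepsilon)L+\varepsilon R$.*

The adversary starts with the request $(R_0;R_0)$, where $R_0:=1$. It then plays the following round for $i=1,2,\dots$

- At the time $L_i$ when ALG serves $(R_{i-1};R_{i-1})$, release $(-L_i;L_i)$.
- At the first time $R_i\ge L_i$ when ALG meets the line $\ell_i(t):=(1+2\varepsilon)t-(1-\varepsilon)L_i$, release $(R_i;R_i)$.

Lemma 6 forces ALG to turn right in every round, and it forces $R_i/L_i<\gamma$. We show that this quotient also grows by at least $\Delta$ per round, which is a contradiction.

## 5 Algorithm for open online TSP

Algorithm 2 below matches the lower bound.

**Theorem 7.** *Algorithm 2 is $\rho$-competitive for open online TSP on the line, where $\rho\approx2.0346$ is the second-largest root of $P$.*

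We now set $\varepsilon:=\rho-2$, so that $\gamma\approx1.23$, $\theta\approx0.88$, $\kappa\approx0.58$ and $\Delta=0$. For extremes $\sigma=(a;r)$ and $\sigma'=(a';r')$, possibly equal, let
$$T(\sigma,\sigma'):=\mathrm{retreat}(\theta r')\oplus\mathrm{move}(a)\oplus\mathrm{move}(a').$$
Note that the retreat depends on the release time of the *second* target. If started at time $t$, this plan ends at time
$$\max\{t+|p_t-a|,\ \theta r'+|a|\}+|a-a'|. \tag{5}$$

**Definition 8.** The plan $T(\sigma,\sigma')$ is *punctual* if it ends by time $\rho r'+(\rho-1)|a-a'|$.

> **Algorithm 2** (open variant; called when a new extreme $\sigma^{\rm new}$ appears)
>
> 1. If there is no other extreme, return $T(\sigma^{\rm new},\sigma^{\rm new})$.
> 2. Let $\sigma^{\rm old}$ be the other extreme. If $T(\sigma^{\rm new},\sigma^{\rm old})$ is punctual, return it.
> 3. Otherwise, return $T(\sigma^{\rm old},\sigma^{\rm new})$.

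The retreat has two effects. It keeps the server close to the origin, and it stops the server from moving away from a pending extreme too early.

**Lemma 9.** *At all times, $|p_t|\le\kappa t$.*

**Lemma 10.** *Let $\sigma=(z;q)$ be the right extreme at time $t$. Suppose that $p_t<0$ and that the server is not moving right. Then the current plan is $T(\sigma',\sigma)$ for some request $\sigma'$ to the left of $\sigma$, and $u_t\ge\theta q$.*

Together, these effects guarantee that step 3 never misses its deadline.

**Lemma 11.** *Every plan with two distinct targets that Algorithm 2 returns is punctual.*

## A Proofs of Section 3

**Proof of Lemma 1.** If the server is at the origin or on the side of the plan's first target, then $\delta\le\max\{\alpha D,m_t\}$, which implies all three claims. Otherwise, the plan is (Far) and $\delta=\max\{\alpha D,t+|p_t|\}$. There are two possibilities.

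- If $A=R$, then $p_t<0$ and $|p_t|\le W-R$, which gives (i). If also $L>0$, the failed test in step 3 gives $t+|p_t|<\alpha D$. Then $\delta=\alpha D$, which gives (ii) and (iii).
- If $A=-L$, then $0<p_t<R\le L\le W-R$, which gives (i) and (ii). The failed test gives $u_t<(2\alpha+2)L$, so the hypothesis of (iii) does not hold. ∎

**Proof of Lemma 2.** Let $s'\ge s$ be the time at which the optimal tour serves $\sigma$. If the tour visits $X$ after time $s'$, the first inequality holds. So assume that it does not.

We claim that all requests of the prefix with positive position are served before time $s'$. For positions at least $X$, this follows from the assumption. In particular, the right extreme at $X$ is served before time $s'$. It is the most recently released positive request of the prefix, so all those in $(0,X)$ are served at the latest on the subsequent way from $X$ to $-L$.

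After time $s'$, the tour makes an excursion from the origin into the positive half-line that reaches $R$. Cutting out this excursion saves at least $2R$ time. Every visit to a negative position either is unchanged or still takes place after time $s$, when the whole prefix has been released. The shortened tour thus serves the prefix, and the second inequality holds. ∎

**Proof of Theorem 3.** We show by induction on the number of requests that the last plan ends by time $\rho\,\mathrm{OPT}$. By symmetry, let the last request be a right extreme $(R;t)$. Let $\sigma=(-L;s)$ be the left extreme at that moment, with $L=0$ if there is none. We have to show that the offset $\delta$ of the last plan is at most
$$B:=\rho\,\mathrm{OPT}-2L-2R.$$
From $\rho=1+\alpha/2$ and $\mathrm{OPT}\ge2W\ge2(L+R)$, we get
$$B\ge\alpha W\qquad\text{and}\qquad B\ge\mathrm{OPT}+W-2L-2R. \tag{6}$$
In particular, the term $\alpha D$ in Lemma 1 is at most $B$ for every plan.

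*Case 1: $L=0$, or an optimal tour serves $(R;t)$ before $\sigma$.* This includes the base of the induction. Here $\mathrm{OPT}\ge t+R+2L$, so $B\ge t+W-R$ by (6). Lemma 1(i) gives $\delta\le B$.

*Case 2: $L>0$ and $u_t\ge(2\alpha+2)L$.* We have
$$\rho\,\mathrm{OPT}=\alpha\,\mathrm{OPT}+(1-\alpha/2)\,\mathrm{OPT}\ge\alpha(t+R)+(2-\alpha)(L+R),$$
that is, $B\ge\alpha t-\alpha L$. By (1), $\alpha L\le(\alpha-1)u_t\le(\alpha-1)t+|p_t|$. Hence $B\ge m_t$, and Lemma 1(iii) gives $\delta\le B$.

*Case 3: $L>0$, $u_t<(2\alpha+2)L$, and an optimal tour serves $\sigma$ before $(R;t)$.* Then
$$\mathrm{OPT}\ge s+L+2R. \tag{7}$$
Let $T_0,\dots,T_k$ be the plans computed from the release of $\sigma$ onwards, at times $s=t_0\le\dots\le t_k=t$. Let $\delta_i$ be the offset of $T_i$, and let $R_i$ be the position of its right extreme, with $R_0=0$ if $T_0$ has none. Throughout $[s,t]$, the request $\sigma$ is the left extreme and $u<(2\alpha+2)L$.

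We show that $\delta_i\le B$ for all $i$. By (6) and (7), $B\ge s+W-L$, so the mirror image of Lemma 1(i) gives $\delta_0\le B$. Now let $i<k$ and $\delta_i\le B$.

- *$T_i$ is left-first.* The server has not reached $\sigma$ by time $t_{i+1}$, so $u_{t_{i+1}}\le\delta_i$. Lemma 1(ii) gives $\delta_{i+1}\le B$.

- *$T_i$ is right-first and (Far).* Then $R_i\ge L$, and the plan reaches $R_i$ with $u=\delta_i+2R_i\ge(2\alpha+2)L$. So this has not happened by time $t_{i+1}$. Hence $m_{t_{i+1}}\le v_{t_{i+1}}\le\delta_i$ and $R_{i+1}>R_i\ge L$. Lemma 1(iii) gives $\delta_{i+1}\le B$.

- *$T_i$ is right-first and (Near).* For $i\ge1$, this would require $u_{t_i}\ge(2\alpha+2)L$. So $i=0$, and the test in step 3 gives $p_s>0$ and $s+p_s\ge\alpha(L+R_0)$. The plan $T_0$ ends at time $F_0:=s-p_s+2R_0+2L$ and reaches $\sigma$ with $u=F_0-2L$. Thus $u_{t_1}\le F_0-2L$. By Lemma 1(ii), it suffices to show that
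$$F_0+2R\le\rho\,\mathrm{OPT}. \tag{8}$$
 Apply Lemma 2 with $X=R_0$. If $\mathrm{OPT}\ge\mathrm{OPT}_0+2R$, then (8) follows from the induction hypothesis $F_0\le\rho\,\mathrm{OPT}_0$. Otherwise $\mathrm{OPT}\ge s+L+2R_0$, and $5/4<\alpha<2$ yields
$$(\rho-1)\,\mathrm{OPT}\ge\frac\alpha2\Big((\alpha+1)L+(\alpha+2)R_0-p_s\Big)\ge L+2R_0-p_s.$$
 Adding (7) gives (8). ∎

## B Proofs of Section 4

**Proof of Fact 1.** The polynomial $P$ changes sign in each of the intervals $(-\infty,0)$, $(0,2)$, $(2,2.04)$ and $(2.04,3)$, and $P(2)=1$. Hence $\rho\in(2,2.04)$, and $P>0$ on $[2,\rho)$.

Equation (2) is equivalent to $(1-3\varepsilon)\gamma=1+3\varepsilon$. It gives $\gamma+\theta=2+2\varepsilon+\varepsilon\gamma$, and therefore
$$\Delta=\frac{1+3\varepsilon}{2-3\varepsilon-3\varepsilon^2}-\frac{15\varepsilon+3\varepsilon^2}{1-3\varepsilon}=\frac{1-30\varepsilon+30\varepsilon^2+54\varepsilon^3+9\varepsilon^4}{(2-3\varepsilon-3\varepsilon^2)(1-3\varepsilon)}.$$
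The numerator equals $P(2+\varepsilon)$, and the denominator is positive. ∎

**Proof of Lemma 6.** Call the instance $I_0$. Suppose that ALG serves $(R;R)$ before $(-L;L)$, at a time $s_0\ge(2+2\varepsilon)L+\varepsilon R$. Let an offline server move to $-L$ and then to the right forever. Whenever ALG comes back to the line $p=\varepsilon t$, we release a request at the position of this offline server.

Formally, we construct times $2L+R=\tau_0\le\tau_1\le\cdots$ and put $a_k:=\tau_k-2L$, so that $a_0=R$. For $k\ge1$, the instance $I_k$ arises from $I_{k-1}$ by adding $(a_k;\tau_k)$. The offline server finishes $I_k$ by time $\tau_k$. Since $L\le3R$, we have $\tau_k\ge7L/3$ and thus $a_k\ge\tau_k/7$. We maintain that, on $I_k$, ALG serves the latest request at $a_k$ before $(-L;L)$, and we let $s_k$ be the time at which it does so.

Assume that this holds for $k$. By (4) and $\varepsilon<0.04$,
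$$\varepsilon s_k<\varepsilon(2+\varepsilon)\tau_k<\tau_k/7\le a_k.$$
So ALG is to the right of the line at time $s_k$, and it must meet the line before reaching $-L$. Let $\tau_{k+1}$ be the first time after $s_k$ at which it does. Since $u$ is non-decreasing,
$$(1+\varepsilon)\tau_{k+1}\ge s_k+a_k.$$
For $k=0$, the right-hand side is at least $(1+\varepsilon)\tau_0$, so $\tau_1\ge\tau_0$. For $k\ge1$, the server was at $\varepsilon\tau_k$ at time $\tau_k$, so
$$s_k+a_k\ge(1-\varepsilon)\tau_k+2a_k\ge(9/7-\varepsilon)\tau_k, \tag{9}$$
and hence $\tau_{k+1}\ge1.1\,\tau_k$.

On $I_{k+1}$, ALG behaves as on $I_k$ until time $\tau_{k+1}$. If it then served $(-L;L)$ before the new request, it would finish no earlier than
$$\tau_{k+1}+(\varepsilon\tau_{k+1}+L)+(L+a_{k+1})=(2+\varepsilon)\tau_{k+1},$$
contrary to (4). So the construction continues, and $\tau_k\to\infty$.

By (9), for $k\ge1$, ALG finishes $I_k$ no earlier than $s_k+a_k+L\ge(3-\varepsilon)\tau_k-3L$. For large $k$, this contradicts (4). ∎

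**Proof of Theorem 4.** Consider the adversary of Section 4. Let
$$x_i:=R_i/L_i,\qquad y_i:=R_{i-1}/L_i,\qquad g(x):=\frac{x}{2+2\varepsilon+\varepsilon x}.$$
We show inductively that every round is well defined and starts with $y_i>1/3$. For $i=1$, this holds because $L_1<2+\varepsilon$ by (4).

At time $L_i$, the server is at $R_{i-1}>3\varepsilon L_i=\ell_i(L_i)$. From then on $\ell_i$ is positive, so the server meets $\ell_i$ at some time $R_i>L_i$ before serving $(-L_i;L_i)$. It therefore cannot serve this request before time
$$R_i+\ell_i(R_i)+L_i=(2+2\varepsilon)R_i+\varepsilon L_i. \tag{10}$$
Without the request $(R_i;R_i)$, the optimum is at most $2L_i+R_{i-1}\le3L_i$. Hence (4) and (10) give $R_i<3L_i$.

With the request $(R_i;R_i)$, we have an $(L_i,R_i)$-instance to which Lemma 6 applies in both orientations. By (10) and the mirror image of the lemma, ALG cannot serve $(-L_i;L_i)$ first. So it serves $(R_i;R_i)$ first, and the speed limit and the lemma give
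$$(1-2\varepsilon)R_i+(1-\varepsilon)L_i=2R_i-\ell_i(R_i)\le L_{i+1}<(2+2\varepsilon)L_i+\varepsilon R_i.$$
Comparing the outer terms yields $x_i<\gamma$. The last inequality yields $y_{i+1}>g(x_i)\ge g(1)>1/3$, which completes the induction.

Since $u$ is non-decreasing, we have $R_i+\ell_i(R_i)\ge L_i+R_{i-1}$, that is,
$$(2+2\varepsilon)x_i\ge2-\varepsilon+y_i.$$
Moreover, $g(\gamma)=\kappa$ by (2), and $g$ has slope at most $1$ on $[0,\infty)$. Therefore
$$(2+2\varepsilon)x_{i+1}>2-\varepsilon+g(x_i)\ge2-\varepsilon+\kappa-(\gamma-x_i).$$
By (3), this says that $(2+2\varepsilon)(\gamma-x_{i+1})<(\gamma-x_i)-\Delta$. The positive numbers $\gamma-x_i$ thus decrease by more than $\Delta>0$ in every round, which is impossible. ∎

## C Proofs of Section 5

**Proof of Lemma 9.** Let $T(\sigma,\sigma')$ be a returned plan, with $\sigma=(a;r)$ and $\sigma'=(a';r')$. We claim that $|a|,|a'|\le\gamma r'$. This is clear for $a'$, and it is clear for $a$ in steps 1 and 3, where $r\le r'$. In step 2, punctuality and (5) give
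$$\theta r'+|a|\le(2+\varepsilon)r'+\varepsilon|a-a'|\le(2+2\varepsilon)r'+\varepsilon|a|,$$
so $|a|\le\gamma r'$ by (2).

The distance $|p_t|$ grows only after the retreat, while the server heads for a target. At such times $|p_t|\le\gamma r'$ and $t-|p_t|\ge\theta r'$. Hence $t\ge(1+\theta/\gamma)|p_t|=|p_t|/\kappa$. At all other times, $|p_t|/t$ does not increase. ∎

**Proof of Lemma 10.** The current plan was computed at or after the release of $\sigma$. So $\sigma$ is one of its targets, and it has not been reached yet. From a negative position, both the retreat and the move to $\sigma$ go right. The server must therefore be heading for another target $\sigma'$, which comes first in the plan. In particular, it has completed $\mathrm{retreat}(\theta q)$, so $u_t=m_t\ge\theta q$. ∎

**Proof of Lemma 11.** We show that at least one of the plans in steps 2 and 3 is punctual. Suppose that neither is. By symmetry, let $\sigma^{\rm old}=(z;q)$ be the right extreme and $\sigma^{\rm new}=(-L;t)$ the left one. Their distance is $z+L>0$, and we have $|z|\le q\le t$ and $|L|\le t$.

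Since $\theta t+|z|\le2t$ and $T(\sigma^{\rm old},\sigma^{\rm new})$ is not punctual, (5) gives
$$v_t+z>(2+\varepsilon)t+\varepsilon(z+L). \tag{11}$$
In particular $v_t>t$, so $p_t<0$ and hence $L>0$. Since $T(\sigma^{\rm new},\sigma^{\rm old})$ is not punctual either,
$$\max\{u_t,\theta q\}+(1-\varepsilon)L>(2+\varepsilon)q+\varepsilon z. \tag{12}$$

*Case 1: $u_t\ge\theta q$.* Using $u_t=2t-v_t$ and $t\ge L$, we obtain from (11) that
$$u_t<(1-\varepsilon)z-2\varepsilon L. \tag{13}$$
Inserting this into (12) gives
$$(1-3\varepsilon)L>(2+\varepsilon)q-(1-2\varepsilon)z\ge(1+3\varepsilon)q,$$
so $L>\gamma q$. But then (13) gives $u_t<(1-\varepsilon-2\varepsilon\gamma)q=\theta q$, a contradiction.

*Case 2: $u_t<\theta q$.* At every time $\tau\in[q,t]$, we have $u_\tau<\theta q\le\tau$ and thus $p_\tau<0$. By Lemma 10, the server has been moving right since time $q$. Hence $v_t=v_q\le(1+\kappa)q$ by Lemma 9. Now (11), together with $t\ge L$ and $\Delta=0$, gives
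$$(2+2\varepsilon)L<(1+\kappa)q+(1-\varepsilon)z=(2+2\varepsilon)\gamma q-(1-\varepsilon)(q-z).$$
On the other hand, (12) and (2) give $(1-\varepsilon)L>(1-\varepsilon)\gamma q-\varepsilon(q-z)$. Together,
$$\frac{1-\varepsilon}{2+2\varepsilon}\,(q-z)<\gamma q-L<\frac{\varepsilon}{1-\varepsilon}\,(q-z).$$
This is impossible, because $q-z\ge0$ and the left coefficient exceeds the right one. ∎

**Proof of Theorem 7.** Let the last plan be computed at time $t$ and end at time $F$. If it comes from step 1, then $F\le t+W\le2\,\mathrm{OPT}$ by (5).

Otherwise, by symmetry, let $\sigma^{\rm old}=(z;q)$ be the right extreme, and let $d$ be its distance from $\sigma^{\rm new}$. Neither request can be served before time $q$, so $\mathrm{OPT}\ge q+d$. If the plan comes from step 2, then $F\le\rho q+(\rho-1)d\le\rho\,\mathrm{OPT}$.

It remains to consider step 3, where $F=\max\{v_t+z,\ \theta t+|z|\}+d$. If $p_t\ge0$, or if the second term attains the maximum, then $F\le t+q+d\le2\,\mathrm{OPT}$. So assume that $p_t<0$ and $F=v_t+z+d$.

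Let $h<0$ be the leftmost position of any request, and let $H:=z-h\ge d$. The server is never to the left of $h$. We claim that
$$v_t+z\le\rho q+(\rho-1)H. \tag{14}$$
Let $s\in[q,t]$ be minimal such that the server moves right throughout $[s,t]$. Then $v_s=v_t$ and $p_s<0$.

- If $s=q$, then $v_s+z\le q+H$, which gives (14).
- If $s>q$, then Lemma 10 applies just before time $s$. The plan then in force is $T(\sigma',\sigma^{\rm old})$ for some request $\sigma'$ located in $[h,z)$. This plan cannot end before time $s+z-p_s=v_s+z$, and it is punctual by Lemma 11. This again gives (14).

Finally, fix an optimal tour. If it visits $h$ after serving $\sigma^{\rm old}$, then $\mathrm{OPT}\ge q+H$. In this case, (14) yields $F\le\rho(q+H)\le\rho\,\mathrm{OPT}$.

Otherwise, the tour visits $h$ before serving $\sigma^{\rm old}$, and we use $F\le t+H+d$. If it serves $\sigma^{\rm new}$ after $\sigma^{\rm old}$, then $\mathrm{OPT}\ge H+d$ and $\mathrm{OPT}\ge t$. If it serves $\sigma^{\rm new}$ before $\sigma^{\rm old}$, then $\mathrm{OPT}\ge t+d$ and $\mathrm{OPT}\ge H$. Either way, $F\le2\,\mathrm{OPT}$. ∎
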